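\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\negl}{\mathrm{neg}}
\newcommand{\plo}{\underline{p}}
\newcommand{\pup}{\overline{p}}

\begin{document}

\title[Calibrated Exploration]{Calibrated Exploration: The Price of Not Knowing the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Second order calibration turns black-box scores into approximate posteriors by estimating the distribution of the true parameter given the score. One of its main purposes is to guide exploration, for example in deciding which new ads to show for a query. Its theory only covers posterior moments, and a fit with exactly correct posterior means and variances can explore very badly.

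We find the price of calibrating well enough to explore optimally. The benchmark is the Gittins index policy that knows the true distributions, which can be arbitrary. For $n$ queries with a bounded number of ads and a geometric number of impressions with mean $T$, the minimax total loss against this benchmark is $\sqrt{nT}$ for one score bin, up to logarithmic factors. In general it is $\sum_b\sqrt{S_b}$, where $S_b$ is the expected traffic of bin $b$. So learning a whole prior costs essentially no more than learning one click through rate. The method that attains this rate is an index policy, and it never estimates the prior.
\end{abstract}

\maketitle

\section{Introduction}

Suppose a search engine sees a new query and has a few candidate ads for it. Each ad has an unknown click through rate (CTR) $\theta$, and a score $t$ from some machine learning system. Whenever the query comes up, the engine shows one ad and sees whether it is clicked. If it knew the distribution of $\theta\mid t$, it could use that distribution as a prior and follow the optimal policy of \citet{Gittins}. In this paper, we work out how many clicks it must lose because it does not know that distribution.

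The question comes from \citet{MN}, who proposed \emph{second order calibration}: bin the items by score, and estimate the distribution $G_b$ of $\theta$ in each bin $b$ by empirical Bayes. They named explore-exploit tradeoffs as a reason to want these distributions. Their theorem says that a good fit to the marginal distribution of the data gives good posterior means and variances. It says nothing about exploration, where there are three new difficulties. First, the value of trying an ad depends on the upper tail of $G_b$, which short histories do not determine. Second, our own decisions determine which histories we see. Third, mistakes are multiplied by the horizon, since wrongly dropping a good ad costs clicks for the rest of the query's life.

We show that, up to logarithms, none of these raises the worst-case price. Take one bin and $n$ queries, each with $T$ impressions on average. Our method gets within
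\[
\sqrt{nT}\times\text{(logarithmic factors)}
\]
clicks, \emph{in total}, of the optimal policy that knows $G_b$. This holds for every distribution on $[0,1]$ and for all $n$ and $T$, with no additive burn-in term. No method can beat $\sqrt{nT}$, even if it is told that all ads have the same CTR and only that number is unknown. For comparison, treating the queries separately can lose $n\sqrt T$, and the closest earlier bound we know of gives $T^{7/2}\sqrt n$ (Section \ref{sec:related}).

The method calibrates the probability of the next click against the score bin and the ad's own history. It then turns the resulting confidence intervals into an optimistic index. The guarantee has three useful features.

\subsubsection*{The Exact Bayes Benchmark}
We compete with the best policy for the true priors, with no multiplicative slack. The average loss per query is about $\sqrt{T/n}$, so it tends to zero. Imitating Thompson sampling would not achieve this, since Thompson sampling is not optimal even when its prior is right.

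\subsubsection*{No Model for the Prior}
The priors can have atoms, rare excellent ads, or almost all their mass near zero. We do not assume that the scores are accurate.

\subsubsection*{Long-Tailed Traffic}
Queries can have very different lifetimes and can mix ads from different bins in any way. The rate depends on this design through the total traffic of each bin.

\subsubsection*{Worries and Limitations}
We assume that lifetimes are geometric, which is the standard discounted bandit model, and that queries are handled one after another. We do not treat fixed lifetimes or overlapping queries. We also assume that CTRs are independent given their bins. The benchmark knows the distribution of $\theta$ in each bin, and does not use covariates in any other way. Finally, this is a theoretical paper. The power of the logarithm is large, and we report no experiments.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} gives the problem and the method, and Section \ref{sec:theory} states the upper and lower bounds. All proofs are in Appendix \ref{sec:proofs}.

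\section{Related work}\label{sec:related}

Our problem lies between empirical Bayes estimation and bandits.

\subsection{Calibration and Empirical Bayes}
Competing with an oracle that knows the prior is the goal set by \citet{Robbins}. For estimating posterior moments in normal and Poisson models, sharp rates are now known \citep{PW,CW,KPT}. \citet{AGT} study empirical Bayes estimation from adaptively collected data, and \citet{Ahdritz} study higher order calibration with several labels per item. These papers measure the accuracy of estimates. We measure the reward of the policy that collects the data.

\subsection{Learning Priors and Indices in Bandits}
\citet{Kveton} and \citet{Basu} learn a parametric prior for Thompson sampling across tasks. For Gaussian priors with an unknown mean, Basu et al.\ bound the Bayes regret by a term of order $n\sqrt T$ plus a term of order $\sqrt{nT}$ for learning the mean. This does not bound the gap to the optimal policy by $\sqrt{nT}$. \citet{Simchowitz} allow general priors, and show that Thompson sampling loses at most order $T^2$ times the total variation error of its prior per task. An arbitrary prior cannot be estimated in total variation.

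The closest work is that of \citet{Gast}, who use our benchmark and geometric episodes for general Markov arms with $S$ states. For a fixed number of arms, the leading term of their bound is $S\,T^{3/2}\sqrt n$, up to logarithms. An ad has about $T^2$ relevant states, which gives $T^{7/2}\sqrt n$. They also prove a lower bound of order $\sqrt{SnT}$ for general arms, so our rate has to come from the special structure of posteriors. They show, too, that optimism for each arm separately does not give an optimistic value for the joint problem. Our analysis does not need such a value.

We borrow several tools. Prevailing charges are due to \citet{Weber}, and the view of index policies as descending auctions comes from \citet{KWW}. Optimism for each item separately has been used for Pandora's box and related problems \citep{AGN}. We use the total variance argument of \citet{Azar}, the determinant argument for linear bandits \citep{APS}, and standard Hellinger bounds for likelihoods \citep{vdG}. Local polynomial approximation on intervals of the size we use appears in \citet{HJW}. The main new ingredients are Lemma \ref{lem:one}, which removes the extra powers of $T$, and Lemma \ref{lem:auction}, which passes from one ad to many.

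\subsection{Why not plug in?}
The obvious approach is to fit $\hat G$, check its marginal fit, and act as if it were true. This can fail even when the check is passed perfectly. The following is a version of the familiar identification problem in adaptive control \citep{BV}.

\begin{prop}\label{prop:plug}
For every $N$ there are priors $G,\hat G$ and a number $c<1$ with the following properties. For an ad with at most $N$ impressions, $G$ and $\hat G$ give the same distribution of clicks, the same posterior means and the same posterior variances. But on queries with one ad and a fallback of known CTR $c$, the optimal policy for $\hat G$ never shows the ad. Under $G$, it loses at least $nT(1-c)^2/4$ clicks against the optimal policy, for all large $T$.
\end{prop}

Since this policy collects no new data, the fit is never contradicted.

\section{The Proposed Method}\label{sec:method}

Here is the precise problem. We handle queries $i=1,\ldots,n$ in turn. Query $i$ has between $1$ and $K$ new ads, each with a known bin, and a fallback option with known CTR $c_i\in[0,1]$. Taking $c_i=0$ is the same as having no fallback. The CTRs of the ads are independent, and an ad in bin $b$ has $\theta\sim G_b$, where $G_b$ is an unknown distribution on $[0,1]$. At each impression we show one option, and get a click with probability equal to its CTR. The query then expires with probability $1/T_i$, where $T_i\geq2$ is known. We call the bins, the $c_i$ and the $T_i$ the \emph{design}. It is arbitrary but not random.

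Let $\OPT_i$ be the largest expected number of clicks on query $i$ for a policy that knows all the $G_b$. We want to minimize
\[
\Reg=\sum_{i=1}^n\OPT_i-\E(\text{total clicks}).
\]
Put $\bar T=\max_iT_i$ and $L=C_0\log(2nK\bar T)$. Here and below, $C_0,C_1,C_2$ are large absolute constants. Apart from $L$, the method needs no advance knowledge of the design.

\subsection{In a Nutshell}
For each query, we do the following, using the data from earlier queries.
\begin{enumerate}
\item Group the possible histories of an ad into blocks.
\item For each bin and block, fit the probability of a click on the next impression.
\item Keep all the fits that are nearly as good as the best one.
\item Use them to calculate an optimistic index for each history.
\item Show ads according to their indices until the query expires.
\end{enumerate}

\subsection{Step 1: Grouping histories into blocks}
The \emph{state} of an ad is $s=(j,y)$, its numbers of impressions and clicks. Its observed rate is $\hat p(s)=y/j$, with $\hat p(0,0)=0$. The two possible next states are $s^\uparrow=(j+1,y+1)$ and $s^\downarrow=(j+1,y)$. We compare rates on the variance stabilizing scale:
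\[
A(p)=\arcsin\sqrt p,\qquad h(p,q)=|A(p)-A(q)|.
\]
For $J=1,2,4,\ldots$, \emph{stage} $J$ consists of the $J$ values $j=J-1,\ldots,2J-2$. Its radius is $r_J=\sqrt{L/J}$. For a state in stage $J$, let
\[
[\plo(s),\pup(s)]=\{p\in[0,1]:h(p,\hat p(s))\leq r_J\}.
\]
For $k=0,1,\ldots$, the \emph{block} $B=(J,k)$ is the set of states in stage $J$ with $A(\hat p(s))\in[kr_J,(k+1)r_J)$. We ignore empty blocks. The \emph{window} of $B$ is
\[
\mathcal W_B=[(k-1)r_J,(k+2)r_J]\cap[0,\pi/2].
\]

\subsection{Step 2: Fitting the next click in each block}
Let $\mathcal F_B$ be the set of functions $f:B\to\mathcal W_B$ that are given by a polynomial in $(j,y)$ of degree at most $C_1L^2$. We model the click probability at state $s$ as $\sin^2f(s)$. For a given bin, let $\ell(f)$ be the Bernoulli log-likelihood of all past impressions that were given to an ad of that bin while its state was in $B$. The set $\mathcal F_B$ is compact and convex, and $\ell$ is concave on it.

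\subsection{Step 3: Keeping every good fit}
With $\beta=C_2L^5$, define
\[
\mathcal C_B=\Big\{f\in\mathcal F_B:\ell(f)\geq\max_{\mathcal F_B}\ell-\beta\Big\},\qquad I(s)=\{\sin^2f(s):f\in\mathcal C_B\}\quad(s\in B).
\]
Each $I(s)$ is a closed interval whose endpoints come from convex programs. Let $w(s)$ be its length in the metric $h$, so $w(s)\leq3r_J$. These quantities depend on the bin and the query, which we leave out of the notation.

\subsection{Step 4: Calculating an optimistic index}
Write $T=T_i$ and $\gamma=1-1/T$. Let $H+1$ be the smallest power of two that is at least $TL$. For a price $c\in[0,1]$, we define $V^+(s)=V^+(s;c)$ by backward recursion. If $j=H$, put $V^+(s)=T(\pup(s)-c)_+$. If $j<H$, put
\[
Q^+(s)=\max_{p\in I(s)}\Big[p-c+\gamma\big(pV^+(s^\uparrow)+(1-p)V^+(s^\downarrow)\big)\Big],
\]
and let $V^+(s)$ be the point nearest to $Q^+(s)$ in the interval
\[
\big[T(\plo(s)-c)_+,\;T(\pup(s)-c)_+\big].
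\]
This is an optimistic value for the right to keep showing the ad at a price of $c$ per impression. By induction it is continuous and nonincreasing in $c$, and it is zero at $c=1$. The index is
\[
\Gamma^+(s)=\min\{c\in[0,1]:V^+(s;c)=0\}\quad(j<H),\qquad\Gamma^+(s)=1\quad(j\geq H).
\]
The recursion involves $O(H^2)$ states of a single ad. We never work with the joint state of several ads.

\subsection{Step 5: Showing ads}
The \emph{charge} of an ad is the smallest index it has had so far, including its current one. The charge of the fallback is $c_i$. At each impression we show the option with the highest charge, breaking ties in a fixed order with the fallback last.

\section{Theoretical Support}\label{sec:theory}

Let $S_b$ be the sum of $T_i$ over the queries that have an ad in bin $b$. Let $K_0\leq K$ be the largest number of ads of one query that share a bin.

\begin{thm}\label{thm:upper}
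There is an absolute constant $C$ such that, for every design and all distributions $G_b$ on $[0,1]$, the method of Section \ref{sec:method} satisfies
\[
\Reg\leq CK_0L^9\sum_b\sqrt{S_b}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ such that, for every design with all $c_i=1/2$ and every method, there are point masses $G_b$ for which
\[
\Reg\geq\frac1{CK}\sum_b\sqrt{S_b}.
\]
\end{thm}

For bounded $K$, the two bounds agree up to logarithms, however the traffic is divided among bins and queries. The lower bound is a standard testing argument. The work is in the upper bound, which has to overcome three obstacles.

First, the value of a state can be of order $T$, so we might expect estimation errors to be multiplied by $T$. But an optimistic index can essentially only err by keeping an ad after the oracle has dropped it. The oracle drops an ad only when the expected gain from keeping it is at most the cost of testing it further. When the CTR has been measured to accuracy $r$, that cost is about $1/r$, while the value fluctuates over a range of about $Tr$. The relevant variance is bounded by the product, which is about $T$ at every accuracy. So errors are multiplied by $\sqrt T$.

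Second, there are about $\sqrt T$ blocks, and each has its own parameters. But the cost of testing is only large for ads whose CTR is close to that of their competitor. This lets us weight each block by a smoothed version of its prior probability. These weights have a polylogarithmic sum.

Third, the ads of a query compete with each other. We show that, with geometric lifetimes, the index policy is equivalent to an auction in which each ad makes one independent random bid. If the bids are optimistic, the loss on the query is at most the sum of the losses in the problems where one ad faces the highest other bid.

\section{Summary}

Second order calibration can support optimal exploration, but a good marginal fit is not enough for this. It is enough to calibrate the next click given the score bin and the history, and to act optimistically across all the fits that the data allow. The total loss against the Bayes optimal policy is then the square root of each bin's traffic, summed over bins, up to logarithms. This holds for arbitrary priors, and for a bounded number of ads it cannot be improved by more than logarithmic factors, even for point masses.

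\appendix

\section{Proofs}\label{sec:proofs}

We write $\lesssim$ for inequalities that hold up to an absolute constant, and put $\delta=e^{-L/4}$. A quantity is \emph{negligible}, written $\negl$, if it is at most $C(\bar TL)^C\delta$, where the exponent does not depend on $C_0$. We take $C_0$ so large that $(nK)^2\,\negl\lesssim1$. Let $\bar H<2\bar TL$ be the largest value of $H$. Only stages with $j<\bar H$ are fitted, and there are $O(L)$ of them.

For a fixed design and method, the regret is continuous in the priors under total variation. So in proving Theorem \ref{thm:upper}, we may assume that each $G_b$ dominates a positive multiple of the uniform distribution.

Imagine that each ad's infinite sequence of responses is drawn in advance, and let $s_0,s_1,\ldots$ be its states. These form a Markov chain that moves from $s$ to $s^\uparrow$ with probability $m(s)=\E(\theta\mid s)$. We write $s'$ for the random next state, and abbreviate $m_j=m(s_j)$, $w_j=w(s_j)$, and so on.

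Let $\sigma(p)=\sqrt{p(1-p)}=\frac12\sin2A(p)$, so $|\sigma(p)-\sigma(q)|\leq h(p,q)$. With $h=h(p,q)$, we have $|p-q|=\sin h\cdot\sin(A(p)+A(q))$. The second factor is at least $\sin h$, and is within $h$ of $2\sigma(q)$. Hence
\begin{equation}\label{eq:geom}
\frac4{\pi^2}h^2\leq|p-q|\leq h,\qquad h(\sigma(q)+h)\lesssim|p-q|\leq h(2\sigma(q)+h).
\end{equation}
The Hellinger affinity of the two Bernoulli distributions is $\cos h$, so their Kullback--Leibler divergence is at least $-2\log\cos h\geq h^2$. Put $\epsilon(s)=\P(\theta\notin[\plo(s),\pup(s)]\mid s)$. Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\E\epsilon(s_j)=\P\big(\theta\notin[\plo(s_j),\pup(s_j)]\big)\leq2\delta^2.
\end{equation}
Here we used $j\geq J/2$ for $J\geq2$. For $j=0$ the interval is $[0,1]$.

\subsection{The Fitted Click Probabilities}

\begin{lem}\label{lem:approx}
For each bin and block there is $f^*\in\mathcal F_B$ such that the function $\zeta(s)=|f^*(s)-A(m(s))|$, defined block by block, satisfies $\E\zeta(s_j)\leq5\delta$ for all $j$.
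\end{lem}

\begin{proof}
Fix the bin, its prior $G$, and $B=(J,k)$. Write $r=r_J$ and $z=j-y$. Put
\[
Z(y,z)=\int_{A(\theta)\in\mathcal W_B}\theta^y(1-\theta)^z\,dG(\theta),\qquad g=\arctan\sqrt{\frac{Z(y+1,z)}{Z(y,z+1)}}.
\]
Then $\sin^2g(s)=\E(\theta\mid s,A(\theta)\in\mathcal W_B)$. So $g(s)\in\mathcal W_B$, and $|\sin^2g(s)-m(s)|\leq\epsilon(s)$. By \eqref{eq:geom}, $|g(s)-A(m(s))|\leq\frac\pi2\sqrt{\epsilon(s)}$.

It is enough to find a polynomial of degree at most $C_1L^2$ within $\delta$ of $g$ on $B$. Indeed, shrinking it linearly towards the midpoint of $\mathcal W_B$ puts it in $\mathcal F_B$ and moves it by at most $\delta$. Then $\zeta\leq2\delta+\frac\pi2\sqrt\epsilon$, and \eqref{eq:chernoff} gives the lemma.

We use two facts. First, consider complex $(y,z)$ for which the argument of $\theta^y(1-\theta)^z$ varies by at most $1$ over the window. Then $Z(y+1,z)$ and $Z(y,z+1)$ are nonzero and lie in a common sector of angle $1$. Their ratio has argument in $[-1,1]$, so $g$ is analytic and bounded by an absolute constant there. Second, suppose a function of one or two variables is analytic and $O(1)$ whenever the imaginary parts are less than $1$ in size. Its Chebyshev coefficients on a real box of side $O(L)$ decay geometrically, with ratio $1-1/O(L)$ in each variable \citep[Theorem 8.1]{Trefethen}. So on that box it is within $\delta$ of a polynomial of degree $O(L^2)$. There are now three cases.

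If $r>1/10$, then $y\leq j\leq200L$ on $B$, and we can interpolate $g$ exactly.

Suppose $r\leq1/10$ and $k\leq2$. On $B$ we have $y\leq18L$ and $z\leq2L/r^2$. On the window, $\theta\leq16r^2$, so $|\log(1-\theta)|\leq20r^2$. For each integer $y$, the first fact applies when $|\mathrm{Im}\,z|<1/(20r^2)$, and the second gives a polynomial in $z$ of degree $O(L^2)$. We then interpolate these polynomials in $y$. The case $(k+3)r>\pi/2$ is the same with $y$ and $z$ exchanged.

Otherwise $k\geq3$ and $(k+3)r\leq\pi/2$. Put $x_0=\sin^2(kr)$, $\sigma_0=\sigma(x_0)$ and $u=y-x_0j$. For $a\in\mathcal W_B$, the product $\sin a\cos a$ is within constant factors of $\sigma_0$, and $|\sin^2a-x_0|\lesssim\sigma_0r$. We have
\[
\frac d{da}\big(y\log\sin^2a+z\log\cos^2a\big)=2\,\frac{u+j(x_0-\sin^2a)}{\sin a\cos a}.
\]
So the argument varies over the window by $O(r|\mathrm{Im}\,u|/\sigma_0+r^2|\mathrm{Im}\,j|)$. On $B$, both $r|u|/\sigma_0$ and $r^2j$ are $O(L)$. The two facts therefore apply to constant multiples of the variables $ru/\sigma_0$ and $r^2j$.
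\end{proof}

For a given bin, let $N_i(s)$ be the number of impressions at state $s$ before query $i$. Let $\mathcal E_i$ be the event that, at the start of query $i$, every bin and block satisfy
\[
f^*\in\mathcal C_B,\qquad\sum_{s\in B}N_i(s)(f(s)-f^*(s))^2\leq6\beta\quad\text{for all }f\in\mathcal C_B.
\]

\begin{lem}\label{lem:width}
We have $\P(\mathcal E_i^c)\leq nK\,\negl$. For a given bin and block, let $\Omega_i$ be the sum of $w(s)^2$ over the impressions of query $i$ in that bin and block. Then $\sum_i\one_{\mathcal E_i}\Omega_i\lesssim K_0L^{10}$.
\end{lem}

\begin{proof}
Replace the click probabilities $m(s)$ by $\sin^2f^*(s)$ for $j<\bar H$. By Lemma \ref{lem:approx} and \eqref{eq:geom}, the old and new response sequences can be coupled so that they all agree except with probability $5nK\bar H\delta$. So it suffices to prove the first claim in the new model.

The set $\mathcal F_B$ lies in a space of functions on $B$ of dimension $d\lesssim L^4$. It therefore has a $\delta^4$-net in the supremum norm with $\exp(O(L^5))$ elements. Let $p_f$ be the probability that $f$ assigns to the outcome of an impression at state $s$. For $g$ in the net, the conditional expectation of $\sqrt{(p_g+\delta^4)/p_{f^*}}$ is at most
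\[
\cos(g(s)-f^*(s))+2\delta^2\leq\exp\big(-\tfrac13(g(s)-f^*(s))^2+2\delta^2\big).
\]
Dividing by the right side and multiplying over impressions gives a nonnegative supermartingale. It stays below $e^{\beta/4}$ except with probability $e^{-\beta/4}$. For large $C_2$, this holds for all net points, bins and blocks except with negligible probability. If $f$ is within $\delta^4$ of $g$, then $p_f\leq p_g+\delta^4$ and $(g-f^*)^2\geq\frac12(f-f^*)^2-\delta^8$. A block receives at most $nK\bar H$ impressions. So, for all $i$ and all $f\in\mathcal F_B$,
\[
\ell(f)-\ell(f^*)+\tfrac13\sum_sN_i(s)(f(s)-f^*(s))^2\leq\tfrac\beta2+O(1)\leq\beta.
\]
This implies both conditions in $\mathcal E_i$.

For the second claim, take a basis of the function space that is orthonormal for counting measure on $B$. Let $\phi(s)\in\mathbb R^d$ list its values at $s$, and put
\[
\Lambda_i=\sum_{s\in B}\big(N_i(s)+|B|^{-1}\big)\phi(s)\phi(s)^\top.
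\]
On $\mathcal E_i$, Cauchy--Schwarz gives $w(s)^2\lesssim\beta\,\phi(s)^\top\Lambda_i^{-1}\phi(s)$. Let $\lambda_i$ be the sum of $\phi(s)^\top\Lambda_i^{-1}\phi(s)$ over the impressions counted in $\Omega_i$. Then $\det\Lambda_{i+1}\geq(1+\lambda_i)\det\Lambda_i$. Since $N_i(s)\leq nK$,
\[
\sum_i\min(1,\lambda_i)\lesssim d\log(1+nK|B|)\lesssim L^5.
\]
An ad has at most $J$ impressions in $B$, each with $w^2\leq9L/J$. So on $\mathcal E_i$ we have $\Omega_i\lesssim\min(\beta\lambda_i,K_0L)\lesssim K_0\beta\min(1,\lambda_i)$. Summing over $i$ finishes the proof.
\end{proof}

\subsection{One Ad Against a Fixed Price}

In this subsection and the next, we fix a query and condition on a past for which $\mathcal E_i$ holds. So the intervals $I(s)$ are fixed and contain $\sin^2f^*(s)$, and the distribution of the new ads is unchanged. Fix an ad with prior $G$ and a price $c\in[0,1]$. Let
\[
V(s)=V(s;c)=\sup_\tau\E\Big[\sum_{j\leq k<\tau}\gamma^{k-j}(\theta-c)\Bigm|s_j=s\Big],
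\]
where the supremum is over stopping times $\tau\geq j$. Then $V=Q_+$, where $Q(s)=m(s)-c+\gamma\E V(s')$. It is optimal to stop at the first time $\tau^*$ at which $V(s_j)=0$. The Gittins index is $\Gamma(s)=\min\{c\in[0,1]:V(s;c)=0\}$. Comparing with never stopping, and with knowing $\theta$, gives
\begin{equation}\label{eq:sandwich}
T(m(s)-c)\leq Q(s)\leq V(s)\leq T\,\E\big((\theta-c)_+\mid s\big).
\end{equation}
Define
\begin{gather*}
D(s)=\E\Big[\sum_{k=j}^H\big(2T\zeta(s_k)+T\epsilon(s_k)\big)\Bigm|s_j=s\Big],\qquad\nabla(s)=V^+(s^\uparrow)-V^+(s^\downarrow),\\
\psi(s)=w(s)\big(2\sigma(m(s))+w(s)\big)\big(1+|\nabla(s)|\big).
\end{gather*}
By \eqref{eq:chernoff} and Lemma \ref{lem:approx}, $\E\sum_{j\leq H}D(s_j)$ is negligible.

\begin{lem}\label{lem:opt}
For $j\leq H$ we have $V(s)\leq V^+(s)+D(s)$ and $\Gamma(s)\leq\Gamma^+(s)+D(s)$. If $j<H$ and $V^+(s)>0$, then
\begin{align}
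V^+(s)&\leq m(s)-c+\gamma\E V^+(s')+\psi(s)+D(s),\label{eq:bell}\\
V^+(s)&\leq\E V^+(s')+\psi(s)+2D(s).\label{eq:sub}
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:sandwich}, $T(\pup-c)_+\geq V-T\epsilon\geq V-D$. This proves the first claim for $j=H$. For $j<H$, put $\bar Q=m-c+\gamma\E V^+(s')$. By backward induction, $\bar Q\geq Q-\E D(s')$. Also
\[
Q^+=\bar Q+\max_{p\in I(s)}(p-m)(1+\gamma\nabla),\qquad1+|\nabla|\leq2T.
\]
Taking $p=\sin^2f^*(s)$ gives $Q^+\geq\bar Q-2T\zeta\geq Q-D$. Hence
\[
V^+\geq\min\big((Q^+)_+,\,T(\pup-c)_+\big)\geq V-D.
\]

If $c<c'<\Gamma(s)$, some rule that shows the ad at least once has positive value at price $c'$. So $V(s;c)\geq c'-c$, and therefore $V(s;c)\geq\Gamma(s)-c$. Taking $c=\Gamma^+(s)$ proves the second claim.

If $V^+>0$, then $V^+\leq\max(Q^+,T(\plo-c))$. By \eqref{eq:sandwich}, $T(\plo-c)\leq T(m-c)+T\epsilon\leq\bar Q+D$. Every $p\in I(s)$ has $h(p,m)\leq w+\zeta$. Applying \eqref{eq:geom} on each side of an intermediate point gives $|p-m|\leq w(2\sigma(m)+w)+\zeta$. So $Q^+\leq\bar Q+\psi+D$, which proves \eqref{eq:bell}. Finally, $\E V^+(s')\geq\E V(s')-D\geq T(m-c)-D$. Using this to bound $m-c$ in \eqref{eq:bell} gives \eqref{eq:sub}.
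\end{proof}

We now define the weights mentioned in Section \ref{sec:theory}. Put
\[
\kappa_J(p,q)=\frac1{1+h(p,q)/r_J},\qquad v_J(x)=\int\kappa_J(\theta,x)\,dG(\theta).
\]
The triangle inequality gives $\kappa_J(p,q)\kappa_J(q,x)\leq\kappa_J(p,x)$, and so
\begin{equation}\label{eq:move}
v_J(q)\kappa_J(q,x)\leq v_J(x).
\end{equation}
For $s\in B=(J,k)$, put $v(s)=v(B)=v_J(\sin^2(kr_J))$. For each $\theta$, the sum of $\kappa_J(\theta,\sin^2(kr_J))$ over $k$ is a harmonic sum of size $O(L)$. Summing over the fitted stages,
\begin{equation}\label{eq:weights}
\sum_Bv(B)\lesssim L^2.
\end{equation}
The weights depend on the bin, but not on the query or the price.

\begin{lem}\label{lem:one}
Let $\tau$ be the first $j$ with $\Gamma^+(s_j)\leq c$. Then
\[
V(s_0)-\E\sum_{j<\tau}\gamma^j(\theta-c)\lesssim L^{5/2}\Big(T\,\E\sum_{j<\tau\wedge H}\gamma^jv(s_j)w_j^2\Big)^{1/2}+\negl.
\]
\end{lem}

\begin{proof}
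Call the left side the loss. We only use stages with $j<H$. They satisfy $J\leq TL$, and hence $r_J^2\geq1/T$.

\emph{Part 1: only impressions after the oracle stops matter.}
Let $x_J=\hat p(s_{J-1})$ be the observed rate at the start of stage $J$. Let $\tau'$ be the minimum of $\tau$, $H$, and the first $j$ with $h(\hat p(s_j),x_J)>2r_J$, where $J$ is the stage of $j$. Let $\mathcal G$ be the event that $\theta\in[\plo(s_j),\pup(s_j)]$ for all $j\leq H$. On $\mathcal G$ we have $\tau'=\tau\wedge H$. Both $\P(\mathcal G^c)$ and $\gamma^H$ are negligible, and $V^+(s_\tau)=0$ if $\tau<H$. So replacing $\tau$ by $\tau'$ changes the loss negligibly, and
\begin{equation}\label{eq:end}
\E\gamma^{\tau'}V^+(s_{\tau'})=\negl.
\end{equation}
By Lemma \ref{lem:opt}, the same holds with $V$ in place of $V^+$. Following the optimal rule up to time $\tau^*\wedge\tau'$ therefore gives $V(s_0)\leq\E\sum_{j<\tau^*\wedge\tau'}\gamma^j(m_j-c)+\negl$. Thus
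\begin{equation}\label{eq:loss}
\text{loss}\leq\E\sum_jY_j(c-m_j)+\negl,\qquad Y_j=\gamma^j\one\{\tau^*\leq j<\tau'\}.
\end{equation}

\emph{Part 2: the cost of testing bounds the value of dropped ads.}
Put
\[
\rho_J=Jr_Jv_J(c),\qquad X_J=\E\sum_{j\in\text{stage }J}Y_j\psi_j,\qquad X_{\geq J}=\sum_{J'\geq J}X_{J'}.
\]
Suppose that $\mathcal G$ holds, $\theta<c$ and $k<\tau'$. Then $V^+(s_k)>0$, so both $\theta$ and $c$ lie in $[\plo(s_k),\pup(s_k)]$. With $h=h(\theta,c)$, this forces $k+1\leq8L/h^2$. Also $c-\theta\leq h$, and $h\min(2J,8L/h^2)\lesssim Jr_J\kappa_J(\theta,c)$. So, for $j$ in stage $J$,
\begin{equation}\label{eq:cost}
\E\sum_{k\leq j}Y_k(c-m_k)=\E\sum_{k\leq j}Y_k(c-\theta)\lesssim\rho_J+\negl.
\end{equation}

Summing \eqref{eq:bell} from any stopping time $\nu$ to $\tau'$, and using \eqref{eq:end}, gives
\begin{equation}\label{eq:tele}
\E\one\{\nu\leq\tau'\}\gamma^\nu V^+(s_\nu)\leq\E\sum_{\nu\leq k<\tau'}\gamma^k(m_k-c+\psi_k)+\negl.
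\end{equation}
First take $\nu=\max(\tau^*,2J-1)$. The left side is nonnegative, so \eqref{eq:loss} and \eqref{eq:cost} give
\begin{equation}\label{eq:split}
\text{loss}\lesssim\rho_J+X_{\geq2J}+\negl.
\end{equation}
This also holds for $J=1/2$, if we put $\rho_{1/2}=0$.

Next fix $j$ in stage $J$. Take $\nu=j+1$ if $\tau^*\leq j$, and $\nu=\infty$ otherwise. Since $V(s_{\tau^*})=0$, continuing from $\tau^*$ to $\tau'$ cannot gain anything:
\[
\E\one\{\tau^*\leq j\}\sum_kY_k(m_k-c)\leq0.
\]
So the contribution of the terms with $k>j$ is at most the left side of \eqref{eq:cost}. As $\gamma\geq1/2$, \eqref{eq:tele} becomes
\begin{equation}\label{eq:key}
\E Y_jV^+(s_{j+1})\lesssim\rho_J+X_{\geq J}+\negl.
\end{equation}

\emph{Part 3: the range of the value within a stage.}
Fix a stage $J$ and condition on $s_0,\ldots,s_{J-1}$. Write $\E'$ for the conditional expectation, $r=r_J$, $x=x_J$ and $\kappa=\kappa_J(x,c)$. In Parts 3 and 4, sums are over $j$ in this stage. Let
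\[
[p_-,p_+]=\{p:h(p,x)\leq4r\},\qquad R=T(p_+-p_-)\leq8Tr,\qquad W=V^+-T(p_--c)_+.
\]
Suppose $Y_j>0$. Then $h(\hat p(s_j),x)\leq2r$. One more impression changes $\hat p$ by at most $1/J$, and hence by at most $r$ in the metric $h$. So the intervals $[\plo,\pup]$ of $s_j$, $s_j^\uparrow$ and $s_j^\downarrow$ lie in $[p_-,p_+]$. At these three states $0\leq W\leq R$, and in particular $|\nabla_j|\leq R$.

Call the stage \emph{near} if $h(x,c)\leq8r$. Then $\kappa\geq1/9$. If $h(x,c)>8r$ and $x<c$, then $p_+<c$, so all the $Y_j$ are zero and there is nothing to bound. In the remaining case, $h(x,c)>8r$ and $x>c$, call the stage \emph{far}. Then \eqref{eq:geom} shows that $R$ is within constant factors of $Tr(\sigma(x)+r)$. Also $h(p_-,c)=h(x,c)-4r\gtrsim r/\kappa$, and $\sigma(p_-)+h(p_-,c)\geq\max(\sigma(x),4r)$. Using \eqref{eq:geom} again, $T(p_--c)\gtrsim R/\kappa$. So whenever $Y_j>0$,
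\begin{equation}\label{eq:range}
W(s_{j+1})\lesssim\kappa V^+(s_{j+1}),\qquad\text{and in the far case}\quad R\lesssim\kappa V^+(s_{j+1}).
\end{equation}

\emph{Part 4: the error within a stage.}
Define
\begin{gather*}
X'=\E'\sum Y_j\psi_j,\qquad U=\E'\sum Y_jw_j^2,\qquad\Sigma=\E'\sum Y_j\sigma(m_j)^2\nabla_j^2,\qquad D'=\E'\sum D_j,\\
\Phi=\E'\sum Y_jV^+(s_{j+1})\Big(\frac1J+\one\{j=2J-2\}+\one\{j+1=\tau'\}\Big).
\end{gather*}
Given the history at time $j$, the variance of $W_{j+1}$ is $\sigma(m_j)^2\nabla_j^2$. If $Y_j>0$, then \eqref{eq:sub} and the inequality $a^2-b^2\geq2b(a-b)$ give
\[
\E\big(W_{j+1}^2-W_j^2\mid s_0,\ldots,s_j\big)\geq\sigma(m_j)^2\nabla_j^2-2R(\psi_j+2D_j).
\]
Multiply by $Y_j$ and sum by parts. We have $Y_j-Y_{j+1}\leq Y_j(1/T+\one\{j+1=\tau'\})$ and $1/T\leq L/J$. By \eqref{eq:range}, $W_{j+1}^2\lesssim R\kappa V^+(s_{j+1})$ when $Y_j>0$. Hence
\[
\Sigma\lesssim LR\kappa\Phi+RX'+RD'.
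\]
By the definition of $\psi$ and Cauchy--Schwarz,
\[
X'\leq2\sqrt{U\Sigma}+RU+\Xi,\qquad\Xi=\E'\sum Y_jw_j\big(2\sigma(m_j)+w_j\big).
\]
Substitute the bound on $\Sigma$, and use the inequality of arithmetic and geometric means to absorb $X'$. This gives
\[
X'\lesssim\sqrt{LR\kappa U\Phi}+RU+\Xi+D'.
\]

In the near case, $RU\lesssim R\kappa U$ and $\Xi\lesssim\sqrt{JU}\lesssim\sqrt{\kappa U\cdot\kappa J}$.

In the far case, put $P=J^{-1}\E'\sum Y_j$. Then $U\leq9LP$, so $RU\lesssim\sqrt{LUR^2P}$. When $Y_j>0$, the rate $\sin^2f^*(s_j)$ is within $4r$ of $x$ in the metric $h$, so $\sigma(m_j)\leq\sigma(x)+4r+\zeta_j$. Since $J/(Tr)^2=J^2/(T^2L)\leq L$,
\[
\Xi\lesssim(\sigma(x)+r)\sqrt{UJP}+D'\lesssim\frac R{Tr}\sqrt{UJP}+D'\lesssim\sqrt{LUR^2P}+D'.
\]
Finally, $RP\lesssim\kappa\Phi$ by \eqref{eq:range}. So in both cases
\[
X'\lesssim\sqrt{LTr\kappa U\cdot\Phi}+Tr\kappa U+\sqrt{\kappa U\cdot\kappa J}+D'.
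\]

We now take expectations, and put $\alpha_J=LTr\,\E(\kappa U)$. By \eqref{eq:key} and \eqref{eq:end}, $\E\Phi\lesssim\rho_J+X_{\geq J}+\negl$. On $\mathcal G$ we have $\kappa\leq2\kappa_J(\theta,c)$. Since $1/r\leq Tr$, this gives $J\,\E\kappa\lesssim Tr(\rho_J+\negl)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:rec}
X_J\lesssim\sqrt{\alpha_J(\rho_J+X_{\geq J})}+\alpha_J+\negl.
\end{equation}

\emph{Part 5: combining the stages.}
Let $J_0$ be the last stage with $\alpha_J>\rho_J$, or $J_0=1/2$ if there is none. Put $X=X_{\geq2J_0}$. Summing \eqref{eq:rec} over the $O(L)$ stages $J>J_0$ gives
\[
X\lesssim\sum_{J>J_0}\big(\sqrt{\alpha_J\rho_J}+\alpha_J\big)+\Big(XL\sum_{J>J_0}\alpha_J\Big)^{1/2}+\negl.
\]
For these stages $\alpha_J\leq\sqrt{\alpha_J\rho_J}$, so $X\lesssim L\sum_J\sqrt{\alpha_J\rho_J}+\negl$. If $J_0\geq1$, we also have $\rho_{J_0}\leq\sqrt{\alpha_{J_0}\rho_{J_0}}$. By \eqref{eq:split},
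\[
\text{loss}\lesssim L\sum_J\sqrt{\alpha_J\rho_J}+\negl.
\]
If $Y_j>0$ and $s_j$ is in block $(J,k)$, then $h(x_J,\sin^2(kr_J))\leq3r_J$. Using $Jr_J^2=L$, and applying \eqref{eq:move} twice,
\[
\alpha_J\rho_J=L^2T\,\E\big(v_J(c)\kappa U\big)\leq L^2T\,\E\big(v_J(x_J)U\big)\leq4L^2T\,\E\sum_{j\in\text{stage }J}Y_jv(s_j)w_j^2.
\]
Cauchy--Schwarz over the $O(L)$ stages finishes the proof.
\end{proof}

\subsection{From One Ad to Many}

We use the Gittins index theorem in the form proved by \citet{Weber}. Consider independent Markov reward processes with bounded rewards and discount factor $\gamma$. The prevailing charge of a process is the running minimum of its Gittins index. It is optimal always to play a process with the highest prevailing charge. The optimal expected discounted reward equals the expected discounted sum of the prevailing charges of the processes played by this policy.

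\begin{lem}\label{lem:auction}
For an ad $a$ of the query, let $Z_a$ be the sum of $v(s)w(s)^2$ over the impressions it receives at states with $j<H$. Then
\[
\OPT_i-\E(\text{clicks on query }i)\lesssim L^{5/2}\sum_a\sqrt{T\,\E Z_a}+K\,\negl.
\]
\end{lem}

\begin{proof}
Give each option $a$, including the fallback, an independent clock $\omega_a\in\{0,1,\ldots\}$ with $\P(\omega_a\geq j)=\gamma^j$. Let the query expire as soon as some option $a$ has been shown $\omega_a+1$ times. This gives the correct geometric lifetime, independent of the responses. Let $\chi_a(j)$ be the charge of $a$ after $j$ impressions, and call $\chi_a=\chi_a(\omega_a)$ its \emph{bid}. Define $\chi_a^*$ in the same way from the true Gittins index. Bids of different options are independent.

Charges are nonincreasing, so the policy serves the pairs $(a,j)$ in decreasing order of $\chi_a(j)$ until it has served a pair of the form $(a,\omega_a)$. Let $\tau_a$ be the first $j$ at which $\chi_a(j)$ fails to beat all the other bids, with ties broken as in Step 5. Then $a$ receives its $(j+1)$st impression exactly when $j\leq\omega_a$ and $j<\tau_a$. The last option shown is the highest bidder, which we call the winner. So $a$ wins exactly when $\omega_a<\tau_a$.

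The same description applies to the Gittins policy. The expected discounted sum of its charges is $T$ times the expected charge at the last impression. Applying Weber's theorem to the query, and to one option against a fixed price, gives
\begin{equation}\label{eq:weber}
\OPT_i=T\,\E\max_a\chi_a^*,\qquad V_a(s_0;c)=T\,\E(\chi_a^*-c)_+.
\end{equation}

Let $\bar c_a=\max_{a'\neq a}\chi_{a'}$. Write $\E_a$ for expectation given the responses and clocks of the other options, and put
\[
g_a=V_a(s_0;\bar c_a)-\E_a\sum_{j<\tau_a}\gamma^j(\theta_a-\bar c_a).
\]
For the fallback, $g_a=0$. For an ad, we claim that
\begin{equation}\label{eq:ga}
g_a\lesssim L^{5/2}\sqrt{T\,\E_aZ_a}+\negl.
\end{equation}
Note that $\E_aZ_a=\E_a\sum_{j<\tau_a\wedge H}\gamma^jv(s_j)w_j^2$. If $a$ loses a tie at $\bar c_a$, then \eqref{eq:ga} is Lemma \ref{lem:one} with $c=\bar c_a$. If it wins the tie and $\bar c_a>0$, then $\tau_a$ is the stopping time of that lemma for all $c$ slightly below $\bar c_a$, since the index takes finitely many values. We let $c\uparrow\bar c_a$. If it wins the tie and $\bar c_a=0$, then $\tau_a=\infty$ and $g_a=0$.

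Since $\P(\omega_a=j)=\gamma^j/T$, the sum $\E_a\sum_{j<\tau_a}\gamma^j$ is $T$ times the conditional probability that $a$ wins. Let $\bar c$ be the value of $\bar c_a$ for the winner, that is, the second highest bid. By \eqref{eq:weber},
\[
\E(\text{clicks})=\sum_a\E\sum_{j<\tau_a}\gamma^j\theta_a=T\,\E\Big[\bar c+\sum_a(\chi_a^*-\bar c_a)_+\Big]-\sum_a\E g_a.
\]
If $a$ wins, then $\chi_a^*\leq\bar c+(\chi_a^*-\bar c_a)_+$. If it does not, then $\chi_a\leq\bar c$, so $\chi_a^*\leq\bar c+(\chi_a^*-\chi_a)_+$. Comparing with \eqref{eq:weber},
\[
\OPT_i-\E(\text{clicks})\leq\sum_a\E g_a+T\sum_a\E(\chi_a^*-\chi_a)_+.
\]
By Lemma \ref{lem:opt}, $(\chi_a^*-\chi_a)_+\leq\sum_{j\leq H}D(s_j)$ for each ad, and this has negligible mean. The lemma now follows from \eqref{eq:ga} and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Apply Lemma \ref{lem:auction} on $\mathcal E_i$. Off $\mathcal E_i$, the conditional loss on query $i$ is at most $\bar T$. Write $i(a)$ for the query of ad $a$. Lemma \ref{lem:width} and Jensen's inequality give
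\[
\Reg\lesssim1+L^{5/2}\sum_b\sum_{a\in\text{bin }b}\Big(T_{i(a)}\,\E\big[\one_{\mathcal E_{i(a)}}Z_a\big]\Big)^{1/2}.
\]
For each bin, $\sum_aT_{i(a)}\leq K_0S_b$. By Lemma \ref{lem:width} and \eqref{eq:weights},
\[
\sum_{a\in\text{bin }b}\one_{\mathcal E_{i(a)}}Z_a\lesssim K_0L^{10}\sum_Bv(B)\lesssim K_0L^{12}.
\]
By Cauchy--Schwarz, bin $b$ contributes $O(K_0L^{17/2}\sqrt{S_b})$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Ignore bins with no ads, and let $\Delta_b=1/(4\sqrt{S_b})$. We choose the priors at random, independently across bins. With probability $1/K$, bin $b$ is \emph{live}, and $G_b$ is a point mass at $\frac12\pm\Delta_b$ with a uniformly random sign. Otherwise $G_b$ is a point mass at $0$. The oracle knows every CTR, so the regret is the expected sum over impressions of the best CTR minus the CTR shown. All these terms are nonnegative.

Assign to a live bin $b$ the impressions of the queries in which $b$ is the only live bin. No impression is assigned twice. Condition on $b$ being live, on the other priors, and on all the lifetimes. Let $N$ be the number of impressions of the queries that contain bin $b$, and let $N'$ be the number assigned to $b$. Each assigned impression costs at least $\Delta_b$ if the sign is $+$ and we do not show an ad from $b$, or if the sign is $-$ and we do.

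By the chain rule, the Kullback--Leibler divergence between the distributions of the whole history under the two signs is at most
\[
\frac{4N\Delta_b^2}{\frac14-\Delta_b^2}\leq\frac{2N}{S_b}.
\]
The Bretagnolle--Huber inequality \citep[Theorem 14.2]{LS} then says that the two error probabilities at each impression sum to at least $\frac12e^{-2N/S_b}$. So bin $b$ contributes at least
\[
\frac{\Delta_b}{4K}\,\E\big(N'e^{-2N/S_b}\mid b\text{ live}\big)
\]
to the average regret. Given the lifetimes and that $b$ is live, $N'$ has mean at least $(1-1/K)^{K-1}N\geq N/e$. Also $\E N=S_b$ and $\E N^2\leq2S_b^2$. Jensen's inequality for the size-biased distribution of $N$ gives $\E(Ne^{-2N/S_b})\geq e^{-4}S_b$. So the average regret is at least a constant times $K^{-1}\sum_b\sqrt{S_b}$, and some choice of priors does at least as badly as the average. \qed

\subsection{Proof of Proposition \ref{prop:plug}}

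Let $G$ be uniform on $[0,1]$, and let $\hat G$ be its Gaussian quadrature rule with $N+2$ nodes. The two have the same moments up to order $N+2$, and these determine all the quantities in the statement. The nodes lie in $(0,1)$, so we can take $c<1$ above the largest one. Under $\hat G$ the fallback is certainly better than the ad, so the ad is never shown.

Under $G$, consider showing the ad $j=\lceil\sqrt T\rceil$ times, and then keeping it exactly when $\hat p(s_j)>c$. Compared with the fallback, this gains at least
\[
-j+\gamma^jT\,\E\big[(\theta-c)\one\{\hat p(s_j)>c\}\big]=T\Big(\frac{(1-c)^2}2-o(1)\Big)
\]
clicks per query as $T\to\infty$, by the law of large numbers. \qed

\end{document}
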